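# Density Consistency at zero temperature, and the inversion of cold Ising ferromagnets from exact moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Density Consistency (DC) formula for the inverse Ising problem adds a Gaussian loop correction to the independent-pair couplings. We determine its zero-temperature limit for exact moments, a fixed finite graph and generic parameters. The correction either vanishes or diverges exponentially, and an explicit condition on excitation energies decides which. For ferromagnetic couplings and fields of any sign, it diverges if and only if three spins share their cheapest excitation, and we compute the rate. We then show that ferromagnets can nevertheless be inverted efficiently at very low temperature. Under an energy-gap condition, an algorithm based on minimum cuts recovers all parameters from exponentially accurate first and second moments. For $N$ spins with bounded couplings and independent bounded random fields of bounded density, the condition holds with high probability once $\beta\ge N^{12}$, and the running time is polynomial in $N$ and $\beta$.

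## I. Introduction and related work

The magnetizations and pair correlations of an Ising model determine its couplings and fields. The inverse Ising problem is to compute these parameters [1]. It is hard in general [2,3], so closed-form approximations are widely used.

The independent-pair (IP) formula treats every pair of spins as isolated [4]. Sessak and Monasson (SM) correct it by a sum over loops [5]. The accuracy of SM is understood through high-temperature expansions [5,6]. At low temperature, simulations show that its error diverges while that of IP stays bounded [7].

Braunstein, Catania, Dall'Asta and Muntoni [8] derived a variant from the Density Consistency scheme of Ref. [9]. It keeps the Pearson coefficients of the data but replaces the variance $1-m_i^2$ by $m_i/\operatorname{atanh}m_i$. In most of their tests this greatly improves on SM at low temperature in a field. Why should such a small change help, and what does DC converge to as the temperature vanishes?

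We answer this for all generic models. The DC correction either disappears or explodes, so its limiting error is never smaller than that of IP. The outcome depends on groups of spins that flip together.

This leaves the question of whether any efficient method succeeds in the same limit. Existing methods for strong couplings use more than pair correlations: the samples themselves [10], or moments whose order grows with the interaction strength [11]. Reference [11] suggests that ferromagnets may need less. For ferromagnets with fields of one sign, approximate counting [12] allows the likelihood to be maximized to inverse-polynomial accuracy [13]. This does not locate the parameters at low temperature, where the likelihood is exponentially flat. With fields of both signs, approximate counting is itself #BIS-hard [14]. Low-temperature limits of maximum likelihood have also been studied in tropical geometry [15,16], starting from the full table of state frequencies.

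We give an algorithm for ferromagnets with arbitrary fields on an arbitrary unknown graph. It needs very low temperature, an energy gap and exponentially accurate moments. To our knowledge it is the first polynomial-time inversion from pair moments in this regime.

Section II fixes the notation. Section III gives the limit of DC, Section IV the algorithm, and Section V some examples. Section VI concludes, and the proofs are in the Appendices.

## II. Problem setup

Consider $N\ge3$ spins $\sigma_i=\pm1$ with distribution

$$p(\sigma)=\frac{e^{-\beta H(\sigma)}}{Z},\qquad H(\sigma)=-\sum_{i<j}J_{ij}\sigma_i\sigma_j-\sum_ih_i\sigma_i .$$

We call $H$ *ferromagnetic* if all $J_{ij}\ge0$, whatever the signs of the fields. We call it *generic* if the fields and the nonzero couplings are linearly independent over $\mathbb Q$. On any graph, almost all parameters are generic, and distinct configurations then have distinct energies.

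The data are the exact magnetizations $m$ and covariance matrix $C$. Let $R_{ij}=C_{ij}/\sqrt{C_{ii}C_{jj}}$. For $J\neq0$, an estimate $\hat J$ of $\beta J$ has relative error $\Delta_J=\|\hat J-\beta J\|_2/\|\beta J\|_2$.

The IP couplings are

$$J^{IP}_{ij}=\frac14\sum_{s,s'=\pm1}ss'\log p(\sigma_i=s,\sigma_j=s').$$

Their relative error has a finite limit, since

$$\frac{J^{IP}_{ij}}{\beta}\to-\frac14\sum_{s,s'}ss'\min\{H(\sigma):\sigma_i=s,\ \sigma_j=s'\}. \tag{1}$$

The DC closure is $\Sigma_{ii}=m_i/\operatorname{atanh}m_i$ and $\Sigma_{ij}=R_{ij}\sqrt{\Sigma_{ii}\Sigma_{jj}}$. The couplings of Ref. [8] can be written as

$$J^{DC}_{ij}=J^{IP}_{ij}+S_{ij},\qquad S_{ij}=-\frac{T_{ij}}{\sqrt{\Sigma_{ii}\Sigma_{jj}}},\qquad T_{ij}=(R^{-1})_{ij}+\frac{R_{ij}}{1-R_{ij}^2}. \tag{2}$$

In the field formula of Ref. [8], use $(\Sigma^{-1}\Sigma)_{ii}=1$ to eliminate the diagonal of the inverse, both for $\Sigma$ and for its $2\times2$ blocks. This gives

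$$h^{DC}_i=h^{IP}_i-\sum_{j\ne i}S_{ij}\,(m_j-\Sigma_{ij}\operatorname{atanh}m_i). \tag{3}$$

## III. Density Consistency at zero temperature

In this section $H$ is fixed, has a unique ground state $\sigma^*$, and $\beta\to\infty$. "Exponentially small" means $O(e^{-\kappa\beta})$, and "exponentially large" means eventually at least $e^{\kappa\beta}$, for some $\kappa>0$. Constants may depend on $H$.

An *excitation* is a set $A$ of spins flipped from $\sigma^*$, and $E(A)$ is its energy cost. Let $n_i\in\{0,1\}$ indicate that spin $i$ is flipped. Add a reference site $0$ with $n_0=0$.

An excitation *breaks* the pair $a=\{i,j\}$ if $n_i\ne n_j$. We use three energies:

- $u(a)=u_{ij}$, the least cost of breaking $a$;
- $u(a,b)$, the least cost of breaking both $a$ and $b$;
- $w_i=u_{i0}$, the least cost of flipping $i$.

Spins $i$ and $j$ are *locked* if $u_{ij}>w_i$. Since $u_{ik}\ge\min(u_{ij},u_{jk})$, locking is an equivalence relation, and $w_i$ takes a constant value $w_c$ on each class $c$. We call the classes *clusters*. For generic $H$, a cluster consists of the spins whose cheapest flipping excitation is one and the same set $A_c$. Distinct clusters then have distinct $w_c$.

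The *links* of a cluster $c$ are the pairs in $c\cup\{0\}$. For links $a,b$ of distinct clusters $c,c'$, put

$$\lambda(a,b)=u(a)+u(b)-u(a,b)-\tfrac12(w_c+w_{c'}). \tag{4}$$

### A. Arbitrary couplings

**Theorem 1.** *Let $H$ be generic.*

*(i) Suppose every cluster has at most two spins and every $\lambda(a,b)$ is negative. Then $J^{DC}-J^{IP}$ and $h^{DC}-h^{IP}$ are exponentially small.*

*(ii) In every other case, $\max_{i\ne j}|J^{DC}_{ij}-J^{IP}_{ij}|$ is exponentially large.*

*The conclusion of (ii) also holds for non-generic $H$ with a unique ground state and a cluster of at least three spins.*

Thus, for generic $H$, the relative error of DC tends either to that of IP or to infinity. The proof is in Appendix A.

### B. Ferromagnetic couplings

For a cluster of at least three spins, let

$$t_c=\max_{\{i,j,k\}\subseteq c}\min(u_{ij},u_{jk},u_{ik})>w_c,$$

where $i,j,k$ are distinct. This is the cost of splitting its most tightly bound triple.

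**Theorem 2.** *Let $H$ be generic and ferromagnetic. Then $S_{ij}$ is exponentially small unless $i$ and $j$ lie in the same cluster $c$ with $|c|\ge3$. For each such cluster,*

$$\max_{i\ne j\in c}|S_{ij}|\asymp\beta\,e^{\beta(t_c-w_c)}. \tag{5}$$

*In particular, $J^{DC}/\beta$ stays bounded if and only if no three spins share their cheapest excitation.*

Ferromagnetic ground states with some spins pinned are minimum cuts [17]. The criterion and the rate can therefore be computed with $O(N^2)$ minimum cuts. The proof is in Appendix B.

### C. Relation with Sessak–Monasson and other closures

Reference [8] asks whether the freedom in the closure can improve the inference. Keep the Pearson matching, but let $\Sigma_{ii}$ be any bounded positive function of $m_i$. SM is the choice $1-m_i^2$.

The matrix $T$ in Eq. (2) does not depend on this choice, so every such closure diverges in case (ii) of Theorem 1. Among these closures, DC therefore has bounded relative error on the largest possible set of generic models. The reason is that its factor $1/\Sigma_{ii}\sim\beta w_i/2$ grows linearly, whereas that of SM grows like $e^{\beta w_i}$.

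The divergence disappears if one keeps the DC variances but sets $\Sigma_{ij}=C_{ij}$ for $i\ne j$. For any $H$ with a unique ground state, the Pearson matrix of this $\Sigma$ is exponentially close to the identity. It replaces $R$ in Eq. (2), so the correction vanishes. The limit is still only Eq. (1).

## IV. Low-temperature solution of the maximum likelihood equations

Let $d=1+N(N+1)/2$ and

$$\phi(\sigma)=\big(1,(\sigma_i)_i,(\sigma_i\sigma_j)_{i<j}\big),\qquad \theta=(-\log Z,\beta h,\beta J).$$

Then $p(\sigma)=e^{\theta\cdot\phi(\sigma)}$. The data are $\mu=\sum_\sigma p(\sigma)\phi(\sigma)$, and the maximum likelihood solution is $\theta$ itself.

For two spins, IP reads $\theta$ off the probabilities of four configurations. We do the same with $d$ configurations, chosen greedily. Let $V_{r-1}$ be the span of $\phi(\sigma^1),\dots,\phi(\sigma^{r-1})$, with $V_0=\{0\}$. Let $\sigma^r$ minimize $H$ on

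$$\Omega_r=\{\sigma:\phi(\sigma)\notin V_{r-1}\},\qquad r=1,\dots,d.$$

Define the gap

$$\delta=\min_r\ \min_{\sigma\in\Omega_r\setminus\{\sigma^r\}}\big[H(\sigma)-H(\sigma^r)\big].$$

It is positive for generic $H$. The difficulty is to find the $\sigma^r$ without knowing $H$.

**Theorem 3.** *There are an absolute constant $K\geq2$ and a deterministic algorithm with the following property. Let $H$ be ferromagnetic, let $W\ge\|\theta\|_\infty$ be an integer, and assume*

$$\beta\delta\ge K(N^2\log N+\log W). \tag{6}$$

*Given $W$ and the entries of $\mu$ to within $e^{-dW}$, the algorithm runs in time polynomial in $N$ and $W$. It returns $\hat\theta$ with $\|\hat\theta-\theta\|_\infty\le e^{-\beta\delta/2}$.*

**Corollary 4.** *Fix any couplings $J_{ij}\in[0,1]$ and any $\beta\ge N^{12}$. Let the fields be independent, with values in $[-1,1]$ and densities at most $\rho$. With probability $1-O(\rho\log N/N)$, Theorem 3 applies with $W=\lceil2\beta N^2\rceil$.*

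The algorithm has $d$ stages. Set $\eta=1/(100\,d^{d+1})$. At stage $r$ we know $\sigma^s$ and an estimate $\ell_s$ of $\log p(\sigma^s)$ for each $s<r$. Let $\Pi_r$ be the orthogonal projection onto $V_{r-1}^\perp$.

1. Let $\mathcal P_r$ be the polytope of vectors $\vartheta$ with nonnegative pair entries, $\|\vartheta\|_\infty\le W+1$, and $|\vartheta\cdot\phi(\sigma^s)-\ell_s|\le\eta$ for $s<r$.

2. Minimize over $\mathcal P_r$, to within $e^{-dW}/100$, the convex function
$$F_r(\vartheta)=\max_{\sigma\ne\tau\in\Omega_r}\big(e^{\vartheta\cdot\phi(\sigma)}+e^{\vartheta\cdot\phi(\tau)}\big)-\vartheta\cdot\Pi_r\mu. \tag{7}$$

3. For the resulting $\vartheta$, take as $\sigma^r$ the maximizer of $\vartheta\cdot\phi$ on $\Omega_r$.

4. Put $v_r=\Pi_r\phi(\sigma^r)$ and $\ell_r=\log(v_r\cdot\mu/\|v_r\|_2^2)$, rounded to within $e^{-dW}$.

Finally, solve the linear system $\hat\theta\cdot\phi(\sigma^r)=\ell_r$, $r=1,\dots,d$.

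The projection removes all configurations more probable than $\sigma^r$ at once, however many there are. The second exponential in Eq. (7) forces the maximizer in step 3 to be unique. Fixing one dimension at a time is modelled on the sequential computation of the nucleolus [18]. The proofs are in Appendix C.

## V. Examples

### A. A chain of three spins

Take the chain $1$–$2$–$3$ with couplings $J>0$ and fields $h>0$. Here $R_{13}=R_{12}R_{23}$, so $S_{12}=S_{23}=0$ and $T_{13}=R_{13}/(1-R_{13}^2)$. The relevant energies are

$$E(\{1\})=2(h+J),\qquad E(\{1,3\})=4(h+J),\qquad E(\{1,2,3\})=6h.$$

They give the following estimates of the absent coupling $J_{13}$.

| Field | $J_{13}^{SM}$ | $J_{13}^{DC}$ |
|---|---|---|
| $h>2J$ | $\to0$ | $\to0$ |
| $J/2<h<2J$ | $\asymp-e^{2\beta(2J-h)}$ | $\sim\beta(J-h/2)$ |
| $h<J/2$ | $\asymp-e^{2\beta(J+h)}$ | $\asymp-\beta e^{2\beta(J-2h)}$ |

In the middle range DC is far better than SM, although its relative error does not vanish.

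### B. Frustration

The condition on $\lambda$ cannot be dropped from Theorem 1. Take $J_{12}=5$, $J_{13}=4$, $J_{23}=-3$ and $h=(-3,4,5)$. The ground state is all plus. We have $E(\{1,2\})=4$ and $E(\{1,3\})=8$, and every other nonempty excitation costs at least $12$.

The clusters are $\{1,2\}$ and $\{3\}$, and $\lambda(\{1,2\},\{3,0\})=2$. So DC diverges for all nearby generic parameters, with no locked triple.

### C. Two ensembles tested in Ref. [8]

Figure 2(c) of Ref. [8] is the test singled out there for poor DC couplings. It uses a 4-regular graph with $N=20$, $J=1$ and $h=0.1$. The global flip costs $4$. If the graph is connected, every other nonempty excitation cuts at least two edges and costs more. All twenty spins are therefore locked, and DC diverges.

Figure 2(a) uses sparse Erdős–Rényi graphs with Gaussian couplings and a constant field $h>0$. With probability tending to one as $N\to\infty$, such a graph has an isolated three-spin chain with both couplings above $2h$. That chain is a locked triple. Equation (2) treats connected components separately, so DC diverges as $\beta\to\infty$ on most large instances.

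## VI. Conclusions

For generic models at zero temperature, DC is stable exactly when its loop correction switches off. For generic ferromagnets, the only obstruction is a locked triple. Ferromagnets satisfying the gap condition can still be inverted in polynomial time, by extracting configurations from the moments one energy scale at a time.

These results concern exact or exponentially accurate moments. They give no finite-sample guarantee and do not rank the methods at intermediate temperatures. We have not optimized the exponent $12$ in Corollary 4. Efficient inversion of frustrated models in the same limit is left open.

## Appendix A: Proof of Theorem 1

Passing from $\sigma$ to $n$ only multiplies $R_{ij}$ and $T_{ij}$ by $\sigma_i^*\sigma_j^*$. We therefore take $R$ to be the correlation matrix of $n$.

An event whose cheapest excitation costs $E$ has probability $\asymp e^{-\beta E}$. In particular, $s_i^2:=\operatorname{Var}n_i\asymp e^{-\beta w_i}$ and $1/\Sigma_{ii}\sim\beta w_i/2$. By Eqs. (2) and (3), it suffices to study $T$. We also have

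$$R_{ij}=O(e^{-\beta|w_i-w_j|/2}). \tag{A1}$$

### 1. Three locked spins

**Lemma 5.** *Assume only that the ground state is unique. Suppose a cluster $c$ contains a triple whose cheapest splitting costs $t$. Then, for some $i\in c$,*

$$\liminf_{\beta\to\infty}\Big[e^{-\beta(t-w_c)}\max_{k\in c\setminus\{i\}}|T_{ik}|+e^{-\beta(t-w_c)/2}\max_{k\notin c}|T_{ik}|\Big]>0,$$

*where an empty maximum is zero.*

*Proof.* Label the triple $i,j,l$ so that some excitation of cost $t$ separates $i$ from both $j$ and $l$. Then $u_{ij}=u_{il}=t>w_c$.

Define the positive semidefinite matrix $Q_{kk'}=R_{kk'}-R_{ki}R_{ik'}$. From $R^{-1}R=I$ we get $\sum_{k\ne i}(R^{-1})_{ik}Q_{kj}=-R_{ij}$. Substituting $(R^{-1})_{ik}=T_{ik}-R_{ik}/Q_{kk}$ gives the exact sum rule

$$\sum_{k\ne i}T_{ik}Q_{kj}=\sum_{k\ne i,j}R_{ik}\frac{Q_{kj}}{Q_{kk}}. \tag{A2}$$

First let $k,k'\in c\setminus\{i\}$, and put $x_k=n_k-n_i$. Since $u_{ik}>w_c$, we have $s_k/s_i\to1$ and $R_{ik}\to1$. Since $x_kx_{k'}\in\{0,1\}$,

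$$\begin{aligned}s_ks_{k'}Q_{kk'}&=\operatorname{Cov}(x_k,x_{k'})-\frac{\operatorname{Cov}(x_k,n_i)\operatorname{Cov}(x_{k'},n_i)}{s_i^2}\\&=p(x_k\ne0,\ x_{k'}\ne0)+O\big(e^{-\beta(u_{ik}+u_{ik'}-w_c)}\big).\end{aligned}$$

Consequently

$$Q_{kj}=O(e^{-\beta(t-w_c)}),\qquad \frac{Q_{kj}}{Q_{kk}}=p(x_j\ne0\mid x_k\ne0)+o(1).$$

For $k=l$, the conditional probability is bounded away from zero by our labelling.

Next let $k\notin c$. Then $|Q_{kj}|\le Q_{jj}^{1/2}=O(e^{-\beta(t-w_c)/2})$. If $w_k\ne w_i$, then $R_{ik}\to0$ by (A1). Otherwise $R_{ik}\to\nu_{ik}/\sqrt{\nu_i\nu_k}$, where the $\nu$'s count the excitations of cost $w_i$ that flip the indicated spins. This limit is less than one because $i$ and $k$ are not locked. In both cases $Q_{kk}$ is bounded away from zero, so $Q_{kj}/Q_{kk}\to0$.

The right side of (A2) thus has positive lower limit. Inserting the bounds on $Q_{kj}$ in the left side proves the lemma. ∎

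### 2. Decoupling of clusters

Call a cluster $c$ *resolved* if it has a family $\mathcal L$ of $|c|$ links with distinct values $u(a)$. Clusters of one or two spins are resolved.

For a link $a=\{i,j\}$ with either orientation, put $y_a=n_i-n_j$. Let $G$ be the covariance matrix of $(y_a)_{a\in\mathcal L}$, let $G_0$ be its diagonal, and put $M=GG_0^{-1}$. Then

$$G_{aa}\asymp e^{-\beta u(a)},\qquad G_{ab}=O\big(e^{-\beta\max(u(a),u(b))}\big). \tag{A3}$$

So $M$ is bounded, has unit diagonal, and satisfies $M_{ab}\to0$ when $u(a)>u(b)$. Hence $\det M\to1$ and $M^{-1}$ is bounded. In particular, these $y_a$ form a basis of the span of $\{n_i:i\in c\}$.

Let $D$ be the block-diagonal part of $R$, with one block per cluster, and put $Y=R^{-1}-D^{-1}$.

**Lemma 6.** *Let $H$ be generic, with all clusters resolved. If every $\lambda(a,b)<0$, then $Y$ is exponentially small. Otherwise $\max_{i\ne j}|Y_{ij}|$ is exponentially large.*

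*Proof.* First, no $\lambda(a,b)$ vanishes. Each $E(A)$ is an integer combination of the $2h_i$ and $2J_{ij}$, in which $2h_i$ has coefficient $\pm1$ for $i\in A$ and $0$ otherwise. In $2\lambda(a,b)$, the coefficient of $2h_i$ is therefore odd for each $i$ in the nonempty set $A_c\triangle A_{c'}$. Genericity gives $\lambda(a,b)\neq0$.

Let $X=D^{-1}(R-D)D^{-1}$ and $\xi_i=\sum_j(D^{-1})_{ij}n_j/s_j$. The diagonal blocks of $X$ vanish, and $X_{ij}=\operatorname{Cov}(\xi_i,\xi_j)$ between clusters. Within a cluster, $\operatorname{Cov}(\xi_i,n_j)=s_i\mathbf 1[i=j]$.

For each link $a$ of $c$, define

$$z_a=e^{-\beta w_c/2}\,\frac{y_a}{\operatorname{Var}y_a}.$$

We have $z_a=\sum_{i\in c}\xi_i\operatorname{Cov}(z_a,n_i)/s_i$. These coefficients are bounded, because $\operatorname{Cov}(y_a,n_i)=O(e^{-\beta u(a)})$.

Conversely, write $\xi_i=\sum_{b\in\mathcal L}\alpha_bz_b$. Taking covariances with the $y_a$ gives $e^{-\beta w_c/2}M\alpha=O(s_i)$, so $\alpha$ is bounded. Therefore

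$$\|X\|\asymp\max|\operatorname{Cov}(z_a,z_b)|,$$

where the maximum is over links of distinct clusters.

The cheapest excitation breaking both $a$ and $b$ is unique, so

$$\operatorname{Cov}(z_a,z_b)=\pm(1+o(1))\,e^{\beta\lambda(a,b)}+O\big(e^{-\beta(w_c+w_{c'})/2}\big).$$

Thus $\|X\|$ is exponentially small if all $\lambda(a,b)<0$, and exponentially large otherwise.

To pass to $Y$, use $\|R\|,\|D\|\le N$ and the identities

$$Y=-(I+XD)^{-1}X,\qquad X=YRY-Y.$$

The first transfers exponential smallness to $\|Y\|$, and the second transfers exponential growth. Finally, $(YR)_{ii}=1-(D^{-1}R)_{ii}=0$, so $|Y_{ii}|\le\sum_{j\ne i}|Y_{ij}|$. Any growth must therefore appear off the diagonal. ∎

If some cluster has at least three spins, Lemma 5 shows that $T$ is exponentially large. Otherwise Lemma 6 applies. Within a two-spin cluster $T_{ij}=Y_{ij}$, and between clusters $T_{ij}-Y_{ij}$ is exponentially small by (A1). This proves Theorem 1. ∎

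## Appendix B: Proof of Theorem 2

We use uncrossing, as in the theory of Gomory–Hu trees [19]. A ferromagnetic Hamiltonian is submodular:

$$H(\sigma\wedge\tau)+H(\sigma\vee\tau)\le H(\sigma)+H(\tau). \tag{B1}$$

Taking $\tau=\sigma^*$ gives $E(A^+)+E(A^-)\le E(A)$, where $A^\pm=\{i\in A:\sigma^*_i=\pm1\}$. By minimality of $A_c$, the ground state is constant on $A_c$, and hence on $c$.

Let $P,P'$ be disjoint sets of spins, each contained in a cluster. Suppose an excitation $B$ contains one of them and avoids the other. We claim that all links $a\subseteq P\cup\{0\}$ and $b\subseteq P'\cup\{0\}$ satisfy

$$u(a)+u(b)\le u(a,b)+E(B). \tag{B2}$$

Choose $\tau$ to be $\sigma^*$, or $\sigma^*$ with $B$ flipped, so that it has opposite constant signs on $P$ and $P'$. Its cost is at most $E(B)$. Let $\sigma$ realize $u(a,b)$. One of $\sigma\wedge\tau$ and $\sigma\vee\tau$ agrees with $\sigma$ on $P$, and the other agrees with it on $P'$. They break $a$ and $b$ respectively, so (B1) gives (B2).

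**All exponents are negative.** If $w_c<w_{c'}$, then $A_c$ contains $c$ and avoids $c'$. By (B2), $\lambda(a,b)\le(w_c-w_{c'})/2<0$.

**All clusters are resolved.** Start with the partition $\{c\}$ and refine it by the excitations in order of increasing energy.

Suppose an excitation $A$ splits two current blocks $P$ and $P'$. Choose links $a\subseteq P$ and $b\subseteq P'$ that it breaks. Then $u(a)=u(b)=u(a,b)=E(A)$. Some earlier excitation $B$ contains one block and avoids the other, so (B2) gives $E(A)\le E(B)$, a contradiction.

There are thus exactly $|c|-1$ splitting steps, at distinct energies above $w_c$. Form $\mathcal L$ from one newly broken link at each step and one link $\{i,0\}$.

By Lemma 6, $Y$ is exponentially small. Hence so is $T_{ij}$ between clusters and within clusters of size two. Applying Lemma 5 to a triple that attains $t_c$ now gives the lower bound in Eq. (5).

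**The upper bound.** Call a link of $c$ *tight* if $u(a)>t_c$. After all excitations of cost at most $t_c$ have been used, every block has at most two spins, and the two-spin blocks are the tight links. So all tight links belong to $\mathcal L$. Moreover, (B2) applies to any two of them with $E(B)\le t_c$.

For distinct $a,b\in\mathcal L$ we obtain

$$G_{ab}=O\big(e^{-\beta(u(a)+u(b)-t_c)}\big).$$

This follows from (B2) if both links are tight, and from (A3) otherwise. Consequently

$$G^{-1}-G_0^{-1}=-G_0^{-1}(G-G_0)G_0^{-1}M^{-1}=O(e^{\beta t_c}).$$

Write $y=Ln$ on $c$. The inverse covariance of $(n_i)_{i\in c}$ is $L^{\mathsf T}G^{-1}L$. For distinct $i,j\in c$, this gives

$$\frac{(D^{-1})_{ij}}{s_is_j}=-\frac1{\operatorname{Var}(n_i-n_j)}+O(e^{\beta t_c}).$$

If $\{i,j\}$ is not tight, the first term is absorbed in the error.

The same computation for the pair alone, with links $\{i,j\}$ and $\{i,0\}$, gives

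$$-\frac{R_{ij}}{s_is_j(1-R_{ij}^2)}=-\frac1{\operatorname{Var}(n_i-n_j)}+O(e^{\beta w_c}).$$

Subtracting and using $s_is_j\asymp e^{-\beta w_c}$ yields $T_{ij}-Y_{ij}=O(e^{\beta(t_c-w_c)})$. Equation (5) follows. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 4

### 1. Finding the two best configurations

The following lemma applies the pinning and inclusion–exclusion method of Goemans and Ramakrishnan [20] and of Nägele, Sudakov and Zenklusen [21]. We include a proof for completeness. Identify a configuration with its set of plus spins.

**Lemma 7.** *Let $f$ be submodular and injective. Let $\psi$ be a polynomial of degree at most two in the spins, not identically zero on the cube. The minimizer $X$ of $f$ on $\{\psi\ne0\}$ is also the minimizer of $f$ with at most four suitable spins pinned and no other constraint.*

*Proof.* For $U\subseteq X$, let $\bar U$ minimize $f$ among the sets between $U$ and $X$. Call $U$ closed if $\bar U=U$. Every $\bar U$ is closed.

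If $U\subseteq Z$ and $Z$ is closed, then

$$f(\bar U\cap Z)\le f(\bar U)+f(Z)-f(\bar U\cup Z)\le f(\bar U),$$

so $\bar U\subseteq Z$. Intersections of closed sets are therefore closed. A closed set $Z\ne X$ has $f(Z)<f(X)$, and hence $\psi(Z)=0$.

Suppose $\bar U\ne X$ for every $U\subseteq X$ with $|U|\le2$, and list these closures as $Z_1,\dots,Z_k$. A set of size at most two lies in $X$ exactly when it lies in some $Z_l$. Inclusion–exclusion, applied to each monomial of $\psi$ in $0/1$ variables, gives

$$\psi(X)=\sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}(-1)^{|I|+1}\,\psi\Big(\bigcap_{l\in I}Z_l\Big)=0,$$

a contradiction. So $\bar U=X$ for some $U$ with $|U|\le2$.

By complementation, there is a set $U'$ of at most two spins outside $X$ such that $X$ minimizes $f$ among its supersets avoiding $U'$. Any $Z$ containing $U$ and avoiding $U'$ then satisfies

$$f(Z)\ge f(Z\cap X)+f(Z\cup X)-f(X)\ge f(X).\qquad ∎$$

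The set $\Omega_r$ is the union of the sets on which the coordinates of $\Pi_r\phi$ are nonzero. Each coordinate has degree at most two. A function supported on one configuration has degree $N\ge3$, so $|\Omega_r|\ge2$.

For $\vartheta\in\mathcal P_r$, the function $-\vartheta\cdot\phi$ is submodular. Break ties by an infinitesimal field proportional to $2^i$ at spin $i$. By Lemma 7, the best configuration in $\Omega_r$ is a ground state with at most four pins. The second best differs from it at some spin. Pinning that spin and applying the lemma again shows that five pins suffice for the second best.

Hence $O(N^5)$ minimum cuts find both configurations. They give the value and a subgradient of $F_r$, and they implement step 3.

### 2. Correctness and running time

Let $\Phi$ have columns $\phi(\sigma^1),\dots,\phi(\sigma^d)$. Its singular values are at most $d$ and $|\det\Phi|\ge1$. Thus $\|\Phi^{-1}\|\le\Lambda:=d^d$, and $\|v_r\|_2\ge1/\Lambda$.

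Put $p_r=p(\sigma^r)$ and $\varepsilon=2^N\sqrt d\,e^{-\beta\delta}$. Every other configuration in $\Omega_r$ has probability between $e^{-dW}$ and $e^{-\beta\delta}p_r$. Including the input error, we therefore have

$$\Pi_r\mu=p_rv_r+e_r,\qquad\|e_r\|_2\le\varepsilon p_r. \tag{C1}$$

Since $\log\Lambda=O(N^2\log N)$, a large enough $K$ in Eq. (6) ensures

$$3\Lambda\varepsilon\le\frac\eta2,\qquad(2W+1)\sqrt d\,\varepsilon\le0.01,\qquad3\sqrt d\,\Lambda^2\varepsilon\le e^{-\beta\delta/2}. \tag{C2}$$

If $\sigma^1,\dots,\sigma^r$ have been identified correctly, (C1) gives

$$|\ell_r-\log p_r|\le3\Lambda\varepsilon. \tag{C3}$$

We prove correct identification by induction. Assume it for all $s<r$. By (C2) and (C3), $\mathcal P_r$ contains the cube $\theta+[0,\eta/(2d)]^d$.

Let $\vartheta$ be the output of step 2, and put

$$x=(\vartheta-\theta)\cdot\phi(\sigma^r),\qquad q=\frac1{p_r}\max_{\tau\in\Omega_r\setminus\{\sigma^r\}}e^{\vartheta\cdot\phi(\tau)}.$$

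The vector $\phi(\sigma^r)-v_r$ lies in $V_{r-1}$ and has norm at most $\sqrt d$. Its coefficients in the basis $(\phi(\sigma^s))_{s<r}$ therefore have absolute sum at most $d\Lambda$. Also $|(\vartheta-\theta)\cdot\phi(\sigma^s)|\le2\eta$ for $s<r$. It follows that

$$|(\vartheta-\theta)\cdot v_r-x|\le2\eta d\Lambda=0.02.$$

By (C1) and (C2), $|(\vartheta-\theta)\cdot e_r|\le0.01\,p_r$. Near-optimality of $\vartheta$ now gives

$$0.01\ge\frac{F_r(\vartheta)-F_r(\theta)}{p_r}\ge e^x+q-(1+e^{-\beta\delta})-x-0.03.$$

As $e^{-\beta\delta}\le0.01$, we obtain $(e^x-1-x)+q\le0.05$. Both terms are nonnegative, so $q\le0.05$ and $x>-1/2$. Hence $e^x>q$, and step 3 returns $\sigma^r$. This completes the induction.

The final linear system has error at most $\Lambda\sqrt d\cdot3\Lambda\varepsilon\le e^{-\beta\delta/2}$, by (C2) and (C3).

For the running time we use the ellipsoid method [22]. Consider a convex function bounded in absolute value by $b$ on an explicit rational polytope with inner radius $r_0$ and outer radius $r_1$. Suppose its values and subgradients can be approximated in polynomial time. Then it can be minimized to accuracy $\zeta$ in time polynomial in the input size and $\log(br_1/(r_0\zeta))$.

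Here the cube above gives $r_0\ge\eta/(4d)$, and the logarithm is $O(dW+d\log d)$. The matrices $\Pi_r$ are rational and of polynomial bit size. Each stage therefore takes polynomial time, which proves Theorem 3. ∎

### 3. Random fields

We use an isolation argument in the manner of Ref. [23]. Almost surely, all energies are distinct. The two best configurations in any $\Omega_r$ differ at some spin $i$. By Lemma 7, they are ground states with opposite pins at $i$ and at most four further pins each.

There are $O(N^9)$ such pairs of pinnings, and this list does not depend on the fields. For each pair, the difference of ground-state energies is $\pm2h_i$ plus a function of the other fields. It lies in $(-x,x)$ with probability at most $\rho x$. Thus

$$\Pr(\delta<x)=O(N^9\rho x).$$

Under the assumptions of Corollary 4, $0\le\log Z\le N\log2+\beta N^2$, so $W=\lceil2\beta N^2\rceil$ bounds $\|\theta\|_\infty$. Take $x=K(N^2\log N+\log W)/\beta$. For $\beta\ge N^{12}$, condition (6) fails with probability $O(\rho\log N/N)$. ∎
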